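# Root-n mediation analysis across principal strata: a necessary and sufficient condition for a binary mediator

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a binary mediator and a finite-valued post-treatment event that may confound the mediator–outcome relationship, under a structural model with independent errors. The natural indirect effect is then generally not identified. We call an identified substitute *proper* if it never has the wrong sign when all individual indirect effects share a sign, and if it equals the natural indirect effect when the event does not affect the outcome. For every assumption that confines the principal scores to a finite union of polytopes, we determine whether a proper measure can be estimated at the root-$n$ rate. The answer is given by one Hall-type condition. Suppose that positivity holds and that the nuisance functions are $s$-Hölder in $q$ covariates. When the condition holds, we construct a proper measure with an efficient influence function, which is root-$n$ estimable for $s\ge q/2$. When it fails, the best rate over all proper measures and all estimators is exactly $n^{-2s/(4s+q)}$ for $s>q/4$. For a binary event, monotonicity can be replaced by lower bounds on the shares of always-takers and never-takers. For an event with three ordered levels, monotonicity alone is not enough.

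## 1 Introduction

### 1.1 Background and motivation

Mediation analysis asks whether a treatment ($Z$) changes an outcome ($Y$) by changing a mediator ($M$). The question becomes difficult when an event ($D$) that follows treatment affects both $M$ and $Y$. The natural indirect effect then depends on the joint distribution of the two potential values of $D$, that is, on the sizes of the principal strata (Frangakis and Rubin, 2002). The data reveal only the two margins of this distribution.

Cheng and Li (2023) resolved the difficulty for a binary event by assuming monotonicity. They identified natural effects in each stratum and overall, and obtained multiply robust and efficient root-$n$ estimators. Two situations lie outside their analysis.

**Example 1** (Possible defiers). Treatment may cause a binary event in some people and prevent it in others. An investigator may be sure that some people always have the event and that some never do, yet be unable to exclude defiers.

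**Example 2** (A graded event). A side effect may be absent, mild or severe. Even if treatment never lowers its grade, the margins do not determine the strata.

In such situations, a common response is to change the estimand. A substitute is useful only if it says something true about mediation and can be estimated accurately. We ask what must be known about the principal strata for such a substitute to exist.

### 1.2 Prior work and our contribution

Natural effects are not identified in the presence of a treatment-induced confounder (Avin et al., 2005). Identification can be restored by cross-world independence of its potential values (Robins and Richardson, 2010), or by monotonicity or absence of interaction (Tchetgen Tchetgen and VanderWeele, 2014).

Interventional effects (VanderWeele et al., 2014) need none of these conditions. However, Miles (2023) formulated null and sign criteria for indirect effect measures and showed that the interventional indirect effect violates them. Díaz (2024) proposed path-specific substitutes with a path-specific null property. Miles et al. (2017) and Levis and Bonvini (2026) derived sharp bounds instead. The latter paper also gives efficient estimators of the bounds, under margin conditions or after smoothing.

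These papers study particular estimands. We optimize over the estimand and the estimator together, and we let the assumption on the strata vary. For a binary mediator and a finite-valued event, we obtain three results.

1. One combinatorial condition, checkable by linear programming, separates all polyhedral assumptions on the principal scores into two classes (Theorem 1).
2. In the first class there is a proper measure with a second-order remainder, so that nuisance estimators converging faster than $n^{-1/4}$ give efficient estimation (Theorems 2 and 3). This class contains many assumptions under which the natural effect is not identified.
3. In the second class no proper measure is everywhere pathwise differentiable. We find the exact minimax rate for $s>q/4$ and a measure that attains it (Theorems 4 and 5).

Example 1 belongs to the first class when both known groups have shares bounded away from zero. Example 2 belongs to the second.

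The sign criterion is due to Miles (2023). The positive construction combines Whitney-type partitions of unity (Stein, 1970) with the error bound of Hoffman (1952). The lower bound uses the mixture method of Ingster and Suslina (2003). The matching estimator uses undersmoothing on separate subsamples, as in Newey and Robins (2018).

## 2 Notation, causal estimands and classification

We observe $n$ independent copies of $O=(X,Z,D,M,Y)$, where $X\in[0,1]^q$, $Z,M\in\{0,1\}$ and $Y\in[0,1]$. Under treatment $z$, the event takes values in a finite set $\mathcal D_z$. We use $i$ for levels in $\mathcal D_1$ and $j$ for levels in $\mathcal D_0$.

**Assumption 1** (Independent errors). $Z=g_Z(X,\epsilon_Z)$, $D=g_D(Z,X,\epsilon_D)$, $M=g_M(Z,D,X,\epsilon_M)$ and $Y=g_Y(Z,D,M,X,\epsilon_Y)$, where $X$ and the four errors are mutually independent.

These equations define the potential values $D_z$, $M_{zd}$ and $Y_{zdm}$. Put $M_z=M_{zD_z}$ and $Y_{zM_{z'}}=Y_{zD_zM_{z'}}$. The natural indirect effect is
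$$\mathrm{NIE}=\mathbb E[Y_{1M_1}-Y_{1M_0}].$$
The principal stratum is $U=(D_1,D_0)$. The principal scores $e_{ij}(x)=\mathbb P\{U=(i,j)\mid X=x\}$ form a probability table $e(x)$.

**Assumption 2** (Knowledge of the strata). For every $x$, $e(x)\in\mathcal E$. Here $\mathcal E$ is a known, nonempty, finite union of closed polytopes of probability tables, all with positive margins.

Assumption 2 can express absent strata, upper or lower bounds on their shares, and monotonicity in an unknown direction. It places no smoothness on the unidentified part of $e(x)$. By compactness, the margins are bounded away from zero.

The nuisance functions are
$$\pi_z(x)=\mathbb P(Z=z\mid x),\qquad p_{zd}(x)=\mathbb P(D=d\mid z,x),\qquad r_{zd}(x)=\mathbb P(M=1\mid z,d,x),$$
and $\mu_{im}(x)=\mathbb E[Y\mid Z=1,D=i,M=m,x]$. Write
$$a_i=\mu_{i1}-\mu_{i0},\qquad \Delta=\sum_i p_{1i}r_{1i}-\sum_j p_{0j}r_{0j}.$$
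Thus $a_i$ is the effect of $M$ on $Y$ at level $i$, and $\Delta$ is the effect of $Z$ on $M$, both given $X$.

**Assumption 3** (Positivity). For a fixed $\varepsilon\in(0,1/4]$, the functions $\pi_z$ and $r_{zd}$ take values in $[\varepsilon,1-\varepsilon]$, and $X$ has a density $f$ with values in $[\varepsilon,1/\varepsilon]$.

Our starting point is the conditional form of the formula of Cheng and Li (2023), which does not need monotonicity.

**Proposition 1.** *Under Assumptions 1–3, $e(x)$ has margins $p(x)=(p_{1i}(x),p_{0j}(x))_{i,j}$. Whenever $e_{ij}(x)>0$,*
$$\mathbb E[Y_{1M_1}-Y_{1M_0}\mid U=(i,j),X=x]=a_i(x)\{r_{1i}(x)-r_{0j}(x)\}.\tag{1}$$

The conditional effect in each nonempty stratum is therefore identified, while the weights $e_{ij}$ generally are not. If $a_i=a$ for all $i$, then $\mathrm{NIE}=\mathbb E[a(X)\Delta(X)]$ whatever the weights.

Let $\mathcal P$ be the set of observed laws generated under Assumptions 1–3. A *measure* is any map $\psi:\mathcal P\to\mathbb R$.

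**Definition 1.** A measure is *proper* if the following hold in every causal model satisfying Assumptions 1–3.

- **(Sign)** If $Y_{zM_1}\le Y_{zM_0}$ almost surely for both $z$, then $\psi\le0$. If the reverse inequalities hold, then $\psi\ge0$.
- **(Calibration)** If $Y_{zdm}$ does not depend on $d$, then $\psi=\mathrm{NIE}$.

The first requirement is the monotonicity criterion of Miles (2023), renamed to avoid confusion with monotonicity of $D$. It forces $\psi=0$ when nobody has an indirect effect. The second asks for the usual answer when $D$ has no direct effect on $Y$ and hence is not a confounder.

We now state the condition that decides the problem. Say that level $i$ is *confinable to $S\subset\mathcal D_0$ at margins $p$* if some $e\in\mathcal E$ with margins $p$ has $e_{ij}=0$ for all $j\notin S$.

**Condition H.** For all margins $p$ of tables in $\mathcal E$, and all $R\subset\mathcal D_1$ and $S\subset\mathcal D_0$ such that every $i\in R$ is confinable to $S$ at $p$,
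$$\sum_{i\in R}p_{1i}\le\sum_{j\in S}p_{0j}.\tag{2}$$

Inequality (2) has the form of Hall's marriage condition. It would be automatic if a single table confined all levels of $R$ at once. Condition H asks that it remain true when each level may use its own table. It can be checked by finitely many linear programs, each maximizing the difference between the two sides of (2) over $|R|$ tables with common margins.

Let $\mathcal P_s\subset\mathcal P$ contain the laws whose nuisance functions lie in a Hölder ball of order $s$ and fixed radius $L>1$. We take the Hölder norm of a constant to be its absolute value. Define
$$\mathcal R_n=\inf_{\psi\text{ proper}}\ \inf_{\widehat\psi}\ \sup_{P\in\mathcal P_s}\mathbb E_P|\widehat\psi-\psi(P)|.$$
Constants $c,C>0$ depend only on $(\mathcal E,\varepsilon,s,q,L)$ unless stated otherwise, and rate statements concern large $n$. Pathwise differentiability refers to paths $dP_t=(1+tg)\,dP$ in $\mathcal P$ with bounded mean-zero scores $g$.

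**Theorem 1** (Classification). *Suppose that Assumptions 1–3 hold.*

*(a) If Condition H holds, some proper measure is pathwise differentiable at every law in $\mathcal P$. Moreover, $\mathcal R_n\asymp n^{-1/2}$ for $s\ge q/2$.*

*(b) If Condition H fails, there is a law at which no proper measure is pathwise differentiable. Moreover, $\mathcal R_n\ge c\,n^{-2s/(4s+q)}$ for every $s>0$, and $\mathcal R_n\asymp n^{-2s/(4s+q)}$ for $s>q/4$.*

The same classification has a form that involves no choice of estimand. Among causal models with observed law in $\mathcal P_s$, consider testing
$$H_0:\ Y_{zM_1}\le Y_{zM_0}\text{ a.s. for both }z,\qquad H_1(\delta):\ Y_{zdm}\text{ does not depend on }d,\text{ and }\mathrm{NIE}\ge\delta.$$

**Corollary 1.** *Let $\rho_n=n^{-1/2}$ if Condition H holds and $s\ge q/2$. Let $\rho_n=n^{-2s/(4s+q)}$ if it fails and $s>q/4$. For each $\alpha\in(0,1/2)$, a test with both worst-case errors at most $\alpha$ exists when $\delta\ge C_\alpha\rho_n$, and none exists when $\delta\le c_\alpha\rho_n$.*

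## 3 Connections to monotonicity and other assumptions on the strata

Condition H is easy to evaluate for familiar assumptions.

**Proposition 2.**

*(a) Condition H holds if no two tables in $\mathcal E$ have the same margins. It also holds if all entries of all tables in $\mathcal E$ are positive.*

*(b) Let $\mathcal U$ be a set of strata in which every level occurs. Let $\mathcal E$ contain all tables supported on $\mathcal U$ with margins at least $\varepsilon_0$, where $0<\varepsilon_0\le1/|\mathcal U|$. Then Condition H holds if and only if the bipartite graph on $\mathcal D_1\sqcup\mathcal D_0$ with edge set $\mathcal U$ has no cycle.*

*(c) Let $D$ be binary in both arms and $0<\varepsilon_0\le1/4$. Let $\mathcal E$ contain all tables whose margins, and whose entries in a given set $\mathcal A$ of strata, are at least $\varepsilon_0$. Then Condition H holds if and only if $\mathcal A$ contains a stratum with $D_0=0$ and a stratum with $D_0=1$.*

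*(d) Let $D$ be binary in both arms, and let $\mathcal E$ restrict only the margins. Then Condition H holds if and only if all allowed margins satisfy $\min(p_{00},p_{01})>\min(p_{10},p_{11})$.*

Part (b) explains the role of monotonicity. For a binary event, the three remaining strata form a path. With three levels, $D_1\ge D_0$ allows the cycle $(1,0),(2,0),(2,1),(1,1)$. In Example 2, therefore, no proper measure is uniformly root-$n$ estimable, however large the finite smoothness $s$ is. The stronger assumption $0\le D_1-D_0\le1$ gives a path again.

Parts (c) and (d) show that identification of the strata is not necessary. Part (c) covers Example 1. The condition in part (d) concerns the observed law alone.

**Remark 1.** Suppose in Example 1 that $p_{11}\ge p_{01}$, and that always-takers and never-takers have positive probability, at every $x$. The overall indirect effect formula of Cheng and Li (2023) weights (1) by $p_{01}$, $p_{11}-p_{01}$ and $p_{10}$ on the strata $(1,1)$, $(1,0)$ and $(0,0)$. These weights are nonnegative and have the right margins. They vanish on empty strata, because $e_{10}-e_{01}=p_{11}-p_{01}$. The formula is therefore proper even with defiers, and their quadruply robust estimator still estimates it. This resembles the reinterpretation of the Wald ratio by de Chaisemartin (2017). In general no single table of weights will do, and a different construction is needed.

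## 4 Estimation of proper measures

### 4.1 A smooth product formula

Regard $\omega=(p,r)$ as a point of the compact convex set $\Omega$ in which $p$ is a pair of probability vectors and every $r_{zd}\in[0,1]$. Put $\xi=(\omega,a)\in\Xi=\Omega\times[-1,1]^{\mathcal D_1}$.

Let $\mathcal N^-$ contain those $\xi$ for which some $e\in\mathcal E$ with margins $p$ satisfies
$$a_i(r_{1i}-r_{0j})\le0\quad\text{whenever }e_{ij}>0.$$
Define $\mathcal N^+$ with the reverse inequality.

Each product $a_i\Delta$ is a candidate measure. It is correct when all the $a_i$ agree, but it can have the wrong sign. We record where this can happen, and where the candidate $0$ must not be used:
$$V_i=\operatorname{closure}\big(\{\xi\in\mathcal N^-:a_i\Delta>0\}\cup\{\xi\in\mathcal N^+:a_i\Delta<0\}\big),\qquad V_*=\{\xi\in\Xi:\text{all }a_i\text{ are equal}\}.$$

Every nonempty closed set $V$ in Euclidean space has a *regularized distance* (Stein, 1970, Chapter VI, Theorem 2). This function is comparable to $\operatorname{dist}(\cdot,V)$ and is smooth off $V$, where its derivatives of order $k$ are bounded by constants times $\operatorname{dist}(\cdot,V)^{1-k}$.

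For $l\in\mathcal D_1\cup\{*\}$, let $w_l$ be the fourth power of a regularized distance to $V_l$. If $V_l$ is empty, take both the distance and $w_l$ to be 1. Define
$$F(\xi)=\Delta\cdot\frac{\sum_i w_i(\xi)\,a_i}{w_*(\xi)+\sum_i w_i(\xi)},\qquad \psi^\circ(P)=\mathbb E\,F\{\xi(X)\}.\tag{3}$$
Where the denominator vanishes, set $F=0$ and $\nabla F=0$. Formula (3) is a product of coefficients. Its second factor is a weighted average of the level-specific mediator effects, shrunk toward zero.

**Theorem 2.** *Under Assumptions 1–3 and Condition H, the measure $\psi^\circ$ is proper, and*
$$|\psi^\circ-\mathrm{NIE}|\le C\,\mathbb E\max_{i,i'}|a_i(X)-a_{i'}(X)|.$$
*Moreover, $\nabla F$ is bounded and Lipschitz on $\Xi$, and for all $\xi,\xi'\in\Xi$,*
$$|F(\xi')-F(\xi)-\nabla F(\xi)^\top(\xi'-\xi)|\le C|\xi'-\xi|^2.\tag{4}$$

The weights in (3) are singular where all the sets $V_l$ meet. The point of the proof is that, under Condition H, both $\Delta$ and $a$ vanish there at least linearly. This cancels the singularity to second order.

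### 4.2 From the influence function to an efficient estimator

Let $\eta=(\pi_1,p,r,\mu)$. Its values lie in a known compact convex set $\mathcal H$ on which all denominators below are bounded away from zero. Let $\varphi(O;\eta)$ be the vector, indexed like $\xi$, with entries
$$\varphi_{p_{zd}}=\frac{\mathbb I(Z=z)}{\pi_z}\{\mathbb I(D=d)-p_{zd}\},\qquad \varphi_{r_{zd}}=\frac{\mathbb I(Z=z,D=d)}{\pi_zp_{zd}}(M-r_{zd}),$$
$$\varphi_{a_i}=\frac{\mathbb I(Z=1,D=i)}{\pi_1p_{1i}}\left\{\frac{M(Y-\mu_{i1})}{r_{1i}}-\frac{(1-M)(Y-\mu_{i0})}{1-r_{1i}}\right\}.$$
Put $\Gamma(O;\eta)=F(\xi)+\nabla F(\xi)^\top\varphi(O;\eta)$, with all functions evaluated at $X$.

Following Chernozhukov et al. (2018), fit an $\mathcal H$-valued estimate $\widehat\eta$ on one half of the sample and average $\Gamma(O;\widehat\eta)$ over the other half. Exchange the halves and average the two results to obtain $\widehat\psi^\circ$. We write $\|\cdot\|$ for the $L_2(P)$ norm and $\mathbb P_n$ for the empirical mean.

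**Theorem 3.** *Suppose that Assumptions 1–3 and Condition H hold. Then $\Gamma(O;\eta)-\psi^\circ$ is the efficient influence function of $\psi^\circ$ in the nonparametric model, and*
$$\mathbb E|\widehat\psi^\circ-\psi^\circ|\le Cn^{-1/2}+C\,\mathbb E\|\widehat\eta-\eta\|^2.$$
*If $\|\widehat\eta-\eta\|=o_p(n^{-1/4})$, then $\widehat\psi^\circ-\psi^\circ=\mathbb P_n[\Gamma(O;\eta)-\psi^\circ]+o_p(n^{-1/2})$.*

### 4.3 Optimal estimation when the condition fails

**Theorem 4.** *Suppose that Assumptions 1–3 hold and Condition H fails. Every proper measure $\psi$ has the following properties.*

*(a) It is not pathwise differentiable at a law $P_0$ that does not depend on $\psi$.*

*(b) For every $s>0$, its minimax absolute error over $\mathcal P_s$ is at least $c\,n^{-2s/(4s+q)}$.*

*(c) Let $0<t\le1/4$. Suppose that $f,\pi,p,r$ are known to equal their values under $P_0$, and that $\mu$ is known only to satisfy $|\mu_{im}(x)-1/2|\le t$. Then the minimax absolute error is at least $ct$ for every $n$.*

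Part (c) shows that the error is of first order in the outcome regression, even when every other nuisance function is known. No change of proper estimand can then restore a remainder bounded by products of nuisance errors.

To attain the rate in part (b), start from the formula for independent potential events (Robins and Richardson, 2010):
$$\tau=\mathbb E\sum_{i,j}p_{1i}p_{0j}\,a_i(r_{1i}-r_{0j}).$$
Put $A^2=\sum_{i<i'}\|a_i-a_{i'}\|^2$ and $B^2=\sum_{j<j'}\|r_{0j}-r_{0j'}\|^2$, and define
$$\psi^\sharp=\operatorname{sign}(\tau)\,\big(|\tau|-AB/4\big)_+.$$

**Theorem 5.** *Under Assumptions 1–3, for every $\mathcal E$, the measure $\psi^\sharp$ is proper and lies between $0$ and $\mathrm{NIE}$. If $s>q/4$, it has an estimator whose expected absolute error over $\mathcal P_s$ is at most $Cn^{-2s/(4s+q)}$.*

## 5 Discussion

Monotonicity does two jobs in the analysis of Cheng and Li (2023). It identifies the natural indirect effect, and it allows regular inference about mediation. For a binary mediator, Theorem 1 separates the second job from the first and states exactly what it requires. Knowledge that certain strata are present can be as useful for this purpose as knowledge that others are absent.

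A proper measure need not equal the natural indirect effect when $D$ and $M$ interact, so it complements the sharp bounds of Levis and Bonvini (2026). The weights in (3) were chosen for smoothness, and we have not studied their finite-sample power. We also do not claim that $\widehat\psi^\circ$ is consistent under misspecified working models.

The classification does not cover multi-valued mediators or continuous events. The exact rate remains open for $s<q/2$ when Condition H holds, and for $s\le q/4$ when it fails.

# Supplementary Material: proofs and technical details

Throughout, $p_1(R)=\sum_{i\in R}p_{1i}$ and $p_0(S)=\sum_{j\in S}p_{0j}$.

## A. Stratum effects and examples (Propositions 1 and 2)

**Proof of Proposition 1.** Independence of the errors gives
$$\mathbb P(D_z=d\mid X)=p_{zd},\qquad \mathbb E[M_{zd}\mid X]=r_{zd},\qquad \mathbb E[Y_{1im}\mid X]=\mu_{im}.$$
In stratum $(i,j)$, the individual effect is $(Y_{1i1}-Y_{1i0})(M_{1i}-M_{0j})$. Given $X$, the two factors and $U$ are functions of $\epsilon_Y$, $\epsilon_M$ and $\epsilon_D$, respectively. The conditional mean therefore factorizes as in (1). ∎

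**Proof of Proposition 2.** (a) If the margins determine the table, that table confines all of $R$ at once, which gives (2). If all entries are positive, a level is confinable only to $S=\mathcal D_0$, for which (2) is trivial.

(b) If the graph has no cycle, successive removal of leaves recovers the table from its margins, and (a) applies.

Otherwise, extend a cycle to a subgraph $G$ that has no other cycle and in which every vertex has an edge. Split the edges of the cycle into its two alternating classes. Let $G_1$ and $G_2$ be obtained from $G$ by deleting one class or the other. They have the same positive degrees. The uniform distributions $e^1,e^2$ on their edges are thus in $\mathcal E$ and have common margins $p$.

Choose a control level $j^*$ on the cycle. Label its cycle neighbours $i_1,i_2$ so that $(i_k,j^*)\in G_k$. Let $T$ be the component of $j^*$ after all cycle edges are deleted from $G$. The only edges of $G$ leaving $T$ are $(i_1,j^*)$ and $(i_2,j^*)$.

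Let $R$ and $S$ be the treated and control levels outside $T$. The table $e^1$ confines every level of $R$ except $i_1$ to $S$, and $e^2$ confines $i_1$ to $S$. Yet $p_1(R)-p_0(S)=e^1_{i_1j^*}>0$, so (2) fails.

(c) Inequality (2) is automatic if $|R|\le1$ or $S=\mathcal D_0$, and no level is confinable to the empty set. Condition H therefore fails exactly when, at some margins, both treated levels are confinable to the same singleton $\{j\}$. This requires that neither $(0,1-j)$ nor $(1,1-j)$ belong to $\mathcal A$.

Conversely, suppose that neither belongs to $\mathcal A$. For $i=0,1$, take
$$e_{ij}=\tfrac12,\qquad e_{i,1-j}=0,\qquad e_{1-i,j}=e_{1-i,1-j}=\tfrac14.$$
These two tables lie in $\mathcal E$, have the same margins, and confine the respective levels to $\{j\}$.

(d) Here level $i$ is confinable to $\{j\}$ exactly when $p_{1i}\le p_{0j}$. By the first paragraph of (c), Condition H fails exactly when some allowed margins satisfy $\max_ip_{1i}\le\max_jp_{0j}$. This is equivalent to $\min_ip_{1i}\ge\min_jp_{0j}$. ∎

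## B. The smooth product formula (Theorem 2)

Let $A_i^-\subset\Omega$ contain those $(p,r)$ for which some $e\in\mathcal E$ with margins $p$ has $r_{1i}\le r_{0j}$ whenever $e_{ij}>0$. Define $A_i^+$ with the reverse inequality. Both sets are nonempty, since $r$ may be constant.

**Lemma S1.** *Under Condition H, every $\omega\in\Omega$ satisfies*
$$\Delta(\omega)\le C\max_i\operatorname{dist}(\omega,A_i^-),\qquad -\Delta(\omega)\le C\max_i\operatorname{dist}(\omega,A_i^+).$$

*Proof.* First suppose that $\omega\in\bigcap_iA_i^-$. For $t\in[0,1)$, put $R_t=\{i:r_{1i}>t\}$ and $S_t=\{j:r_{0j}>t\}$. Each $i\in R_t$ is confinable to $S_t$ at $p$. Condition H gives
$$\Delta(\omega)=\int_0^1\{p_1(R_t)-p_0(S_t)\}\,dt\le0.$$

Next, $A_i^-$ is a finite union of polytopes. Indeed, for each polytope $\mathcal E'$ making up $\mathcal E$ and each $S\subset\mathcal D_0$, it has the piece
$$\{\text{margins of }e\in\mathcal E'\text{ with }e_{ij}=0\text{ for }j\notin S\}\times\{r:r_{1i}\le r_{0j}\text{ for }j\in S\}.$$
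Given any $\omega\in\Omega$, choose for each $i$ a piece $B_i$ nearest to $\omega$. There are finitely many possible collections $(B_i)$.

If $\bigcap_iB_i$ is empty, then $\max_i\operatorname{dist}(\cdot,B_i)$ has a positive minimum on $\Omega$. The claim follows because $\Delta$ is bounded.

Otherwise we use the bound of Hoffman (1952). It states that finitely many polyhedra with a common point satisfy
$$\operatorname{dist}\Big(\omega,\bigcap_iB_i\Big)\le C\max_i\operatorname{dist}(\omega,B_i),$$
with $C$ depending only on the polyhedra. The function $\Delta$ is Lipschitz and is nonpositive on this intersection, which proves the first inequality. The second follows on replacing $r$ by $1-r$. ∎

Let $\sigma(\xi)=\max_l\operatorname{dist}(\xi,V_l)$, where $l$ ranges over $\mathcal D_1\cup\{*\}$. This function is 1-Lipschitz.

**Lemma S2.** *Under Condition H, $|a|+|\Delta|\le C\sigma$ on $\Xi$.*

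*Proof.* If some $V_i$ is empty, then $\sigma\ge1$ and the claim is trivial. Assume that none is empty.

Suppose that $\xi\in\mathcal N^-$ and that all $a_k$ have the same strict sign. For the corresponding table,
$$\Delta=\sum_{k,j}e_{kj}(r_{1k}-r_{0j}),$$
so $a_i\Delta\le0$ for every $i$. The same argument gives $a_i\Delta\ge0$ at such points of $\mathcal N^+$. Therefore
$$V_i\subset\{\min_ka_k\le0\le\max_ka_k\}.$$
It follows that every $\xi\in\Xi$ has $\min_ka_k\le\sigma$ and $\max_ka_k\ge-\sigma$. Its distance to $V_*$ gives $|a_k-a_{k'}|\le2\sigma$. Hence $\max_k|a_k|\le3\sigma$.

Let $L_0$ be a Lipschitz constant of $\Delta$. There is nothing more to prove if $|\Delta(\xi)|\le L_0\sigma(\xi)$.

Suppose that $\Delta(\xi)>L_0\sigma(\xi)$. For each $i$, a point of $V_i$ nearest to $\xi$ then has $\Delta>0$. It is a limit of points that lie either in $\mathcal N^-$ with $a_i>0$, or in $\mathcal N^+$ with $a_i<0$. In both cases their $\omega$-coordinate lies in the closed set $A_i^-$. Thus $\operatorname{dist}(\omega,A_i^-)\le\sigma(\xi)$ for all $i$, and Lemma S1 gives $\Delta(\xi)\le C\sigma(\xi)$.

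If $\Delta(\xi)<-L_0\sigma(\xi)$, the same argument applies with $A_i^+$. ∎

**Proof of Theorem 2.** Put $W=\sum_lw_l$, so that $W\asymp\sigma^4$. Where $W=0$, Lemma S2 gives $a=0$ and $\Delta=0$.

*Sign.* Suppose that $Y_{1M_1}\le Y_{1M_0}$ almost surely. By Proposition 1, $\xi(x)\in\mathcal N^-$ for almost every $x$. At such a point, each $i$ with $a_i\Delta>0$ has $\xi\in V_i$, and hence $w_i=0$. Thus $F\le0$ and $\psi^\circ\le0$. The reverse sign is treated in the same way.

*Calibration.* If all $a_i$ equal $b$, then $w_*=0$ and $F=b\Delta$. This includes the case $W=0$. By Proposition 1, $b\Delta$ is the conditional natural indirect effect.

*Smoothness.* Each $w_l$ is twice continuously differentiable, with $|\nabla^kw_l|\le C\sigma^{4-k}$ for $k=0,1,2$. At points of $\Xi$ with $\sigma>0$, it follows that
$$|\nabla^k(w_i/W)|\le C\sigma^{-k}.$$
By Lemma S2, the polynomial $a_i\Delta$ satisfies
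$$|\nabla^k(a_i\Delta)|\le C\sigma^{2-k},\qquad k=0,1,2.$$
Since $F=\sum_i(w_i/W)\,a_i\Delta$, the product rule gives
$$|F|\le C\sigma^2,\qquad|\nabla F|\le C\sigma,\qquad|\nabla^2F|\le C.\tag{s1}$$
The first two bounds also hold where $\sigma=0$, by definition.

Take $\xi,\xi'\in\Xi$. If the segment between them avoids $\{\sigma=0\}$, the Hessian bound gives both (4) and $|\nabla F(\xi)-\nabla F(\xi')|\le C|\xi-\xi'|$. If the segment meets that set, then $\sigma(\xi)$ and $\sigma(\xi')$ are at most $|\xi-\xi'|$. The same two conclusions follow from the first two bounds in (s1).

Finally, $F$ and $\sum_{i,j}e_{ij}a_i(r_{1i}-r_{0j})$ are both Lipschitz in $a$, and they agree when all $a_i$ are equal. This proves the bound on $|\psi^\circ-\mathrm{NIE}|$. ∎

## C. The efficient estimator (Theorem 3)

**Proof of Theorem 3.** Let $\widetilde\eta$ be any $\mathcal H$-valued function, with associated $\widetilde\xi$. Direct calculation gives
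$$\mathbb E[\varphi_{p_{zd}}(O;\widetilde\eta)\mid X]=\frac{\pi_z}{\widetilde\pi_z}(p_{zd}-\widetilde p_{zd}),\qquad \mathbb E[\varphi_{r_{zd}}(O;\widetilde\eta)\mid X]=\frac{\pi_zp_{zd}}{\widetilde\pi_z\widetilde p_{zd}}(r_{zd}-\widetilde r_{zd}),$$
$$\mathbb E[\varphi_{a_i}(O;\widetilde\eta)\mid X]=\frac{\pi_1p_{1i}}{\widetilde\pi_1\widetilde p_{1i}}\left\{\frac{r_{1i}}{\widetilde r_{1i}}(\mu_{i1}-\widetilde\mu_{i1})-\frac{1-r_{1i}}{1-\widetilde r_{1i}}(\mu_{i0}-\widetilde\mu_{i0})\right\}.$$
Each ratio is $1+O(|\widetilde\eta-\eta|)$. Hence
$$\mathbb E[\varphi(O;\widetilde\eta)\mid X]=\xi-\widetilde\xi+O(|\widetilde\eta-\eta|^2).$$
Together with (4), this yields
$$|\mathbb E\,\Gamma(O;\widetilde\eta)-\psi^\circ|\le C\|\widetilde\eta-\eta\|^2.\tag{s2}$$

Along $dP_t=(1+tg)\,dP$ with bounded $g$, the nuisance functions change uniformly by $O(t)$. Apply (s2) under $P_t$, taking $\widetilde\eta$ to be the nuisance functions of $P$. This gives
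$$\psi^\circ(P_t)=\psi^\circ(P)+t\,\mathbb E_P[\Gamma g]+O(t^2).$$
The argument does not require $P_t$ to be in $\mathcal P$. Thus $\Gamma-\psi^\circ$ is the gradient in the nonparametric model.

By Theorem 2, $\Gamma$ is bounded and is Lipschitz in $\widetilde\eta(X)$. Conditionally on the training half, the average over the other half has variance at most $C/n$ and bias bounded by (s2). This proves the risk bound.

The centered average of $\Gamma(O;\widehat\eta)-\Gamma(O;\eta)$ has conditional variance at most $C\|\widehat\eta-\eta\|^2/n$. With (s2), this proves asymptotic linearity. ∎

## D. The lower bounds (Theorem 4)

**Proof of Theorem 4.** Fix $p,R,S$ that violate (2). For $i\in R$, let $e^{(i)}\in\mathcal E$ have margins $p$ and confine $i$ to $S$. For $i\notin R$, let $e^{(i)}$ be any table in $\mathcal E$ with margins $p$. Put
$$r_{1i}=\tfrac14+\tfrac12\mathbb I(i\in R),\qquad r_{0j}=\tfrac14+\tfrac12\mathbb I(j\in S).$$
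Then $\Delta=\kappa$, where $\kappa=\{p_1(R)-p_0(S)\}/2>0$.

*Step 1: a family of causal models.* Let $X$ be uniform and $\pi_1=1/2$. Take measurable functions $a_i(x)\in[-1/4,1/4]$ and a measurable selector $\iota(x)\in\mathcal D_1$. Draw $U$ from $e^{(\iota(X))}$. With independent uniform errors, set
$$M_{zd}=\mathbb I(\epsilon_M\le r_{zd}),\qquad Y_{0jm}=\mathbb I(\epsilon_Y\le\tfrac12),\qquad Y_{1im}=\mathbb I\{\epsilon_Y\le\tfrac12+m\,a_i(X)\}.$$
Assumptions 1–3 hold. The observed law $P_a$ does not depend on $\iota$, and
$$\frac{dP_a}{dP_0}=1+\sum_ia_i(X)T_i,\qquad T_i=2\,\mathbb I(Z=1,D=i,M=1)(2Y-1).$$
Here $P_0$ is the law with $a=0$, and $\mathbb E_0[T_i\mid X]=0$. We need two facts.

**(I)** If $a_i=b$ for all $i$, then $Y_{zdm}$ does not depend on $d$. Hence $\psi(P_a)=\mathrm{NIE}=\kappa\int b$.

**(II)** If at each $x$ the vector $a(x)$ is nonnegative and has at most one nonzero entry, then $\psi(P_a)\le0$.

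To prove (II), let $\iota(x)$ be the index of the nonzero entry, when there is one. Individuals with $D_1\ne\iota(X)$ have outcomes that do not depend on $m$. Consider those with $D_1=\iota(X)=i$.

- If $i\in R$, then $D_0\in S$ almost surely, so $M_1=M_0$.
- If $i\notin R$, then $r_{1i}=1/4$, so $M_1\le M_0$.

Their treated outcomes are nondecreasing in $m$, and control outcomes never depend on $m$. Thus $Y_{zM_1}\le Y_{zM_0}$ almost surely for both $z$, and the sign criterion applies.

*Step 2: proof of (a).* By (I), $\psi(P_0)=0$. Suppose that $\psi$ has a gradient $\phi$ at $P_0$. Take $a$ constant in $x$. Applying (II) along each coordinate direction gives $\mathbb E_0[\phi T_i]\le0$ for every $i$. Applying (I) along the diagonal gives $\mathbb E_0[\phi\sum_iT_i]=\kappa>0$. This is a contradiction.

*Step 3: two hypotheses that are hard to distinguish.* Let $K=|\mathcal D_1|$. Divide $[0,1]^q$ into $N=h^{-q}$ cubes $Q$ of side $h$. Fix a smooth function $0\le\chi\le1$, not identically zero and compactly supported inside the unit cube. Let $\chi_Q$ be its rescaled copy on $Q$.

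For $0<\delta\le1/(4K)$, put $b=\delta\sum_Q\chi_Q$. Let $P_*$ be the law with $a_i=b$ for all $i$. By (I),
$$\psi(P_*)=\kappa\delta\textstyle\int\chi.$$
For $\iota=(\iota_Q)\in\mathcal D_1^N$, let $P_\iota$ be the law with
$$a_i=K\delta\sum_Q\chi_Q\,\mathbb I(\iota_Q=i).$$
By (II), $\psi(P_\iota)\le0$.

Let $\overline P$ be the mixture of $P_\iota^n$ over independent uniform choices of the $\iota_Q$. Write $\widetilde T_k=KT_k-\sum_iT_i$. For two choices $\iota,\iota'$,
$$\int\frac{dP_\iota\,dP_{\iota'}}{dP_*}=1+\sum_Qv_Q,\qquad v_Q=\delta^2\,\mathbb E_0\left[\frac{\chi_Q^2\,\widetilde T_{\iota_Q}\widetilde T_{\iota_Q'}}{1+b\sum_iT_i}\right].$$
The denominator is at least $1/2$, so $|v_Q|\le C\delta^2h^q$. Under independent uniform $\iota,\iota'$, the $v_Q$ are independent. They have mean zero because $\sum_k\widetilde T_k=0$. Hoeffding's lemma gives
$$\int\frac{(d\overline P)^2}{dP_*^n}=\mathbb E\Big(1+\sum_Qv_Q\Big)^n\le\prod_Q\mathbb E\,e^{nv_Q}\le\exp(Cn^2\delta^4h^q).\tag{s3}$$

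When the exponent in (s3) is small enough, the total variation distance between $\overline P$ and $P_*^n$ is at most $1/2$. Any estimator defines a test by comparison with $\psi(P_*)/2$, and the two errors of this test sum to at least $1/2$. Its worst-case expected absolute error is therefore at least $\psi(P_*)/8$.

*Step 4: proofs of (b) and (c).* For (b), take $h=1/\lceil n^{2/(4s+q)}\rceil$ and $\delta=c_0h^s$. For small $c_0$, all these laws belong to $\mathcal P_s$, and the exponent in (s3) is at most $Cc_0^4$. The resulting bound has order $h^s$.

For (c), take $\delta=t/K$ and let $h$ tend to zero with $n$ fixed. All the laws share $f,\pi,p,r$ with $P_0$, and they satisfy $|\mu_{im}-1/2|\le t$. ∎

## E. The matching upper bound (Theorem 5)

Use cubes of side $h$, where $nh^q\ge n^\gamma$ for some $\gamma>0$. Each nuisance function has the form $g(x)=\mathbb E[J\mid X=x,E]$, with a response $J\in[0,1]$ and a conditioning event $E$. The subdensity of $X$ on $E$ is bounded above and away from zero.

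Take a subsample of size proportional to $n$. On each cube, fit a polynomial of degree $\lceil s\rceil-1$ by least squares to the observations in $E$. Call the variables that precede $J$ in that subsample its *design*.

**Lemma S3.** *Uniformly over $\mathcal P_s$, there is an event determined by the design, of probability at least $1-Cn^{-2}$, on which*
$$\widehat g=g+b+\zeta,\qquad|\widehat g|\le C,\qquad|b|\le Ch^s.$$
*The function $b$ is determined by the design. Given the design, $\zeta$ has mean zero, is independent across cubes, and satisfies $\mathbb E\,\zeta(x)^2\le C/(nh^q)$.*

*Proof.* Use the monomial basis rescaled to each cube, and divide its Gram matrix by $nh^q$. The expectation of this matrix has eigenvalues in a fixed compact subset of $(0,\infty)$. By Bernstein's inequality for each entry and a union bound, all the empirical matrices have the same property, except with probability $Ch^{-q}\exp(-cnh^q)\le Cn^{-2}$.

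On this event, $\widehat g(x)$ is a weighted sum of at most $Cnh^q$ responses from the cube containing $x$. Each weight has size at most $C/(nh^q)$, and the weights reproduce polynomials of the fitted degree. Taylor's theorem gives the bias bound. Conditional independence of the responses gives the remaining claims. ∎

The lemma also holds for $a_i$, $a_i-a_{i'}$ and $r_{0j}-r_{0j'}$. Each of these is a fixed linear combination of regressions with a common design.

To estimate $\mathbb E\prod_{k=1}^mg_k(X)$ with $m\le4$, fit the factors on separate subsamples. Then average $\prod_k\widehat g_k(X)$ over a fifth subsample. Call the result $\widehat T$, and set it to zero if one of the required design events fails.

**Lemma S4.** *Uniformly over $\mathcal P_s$,*
$$\mathbb E\Big|\widehat T-\mathbb E\prod_kg_k(X)\Big|\le C(h^s+n^{-1/2}).$$
*If $m=2$ and $g_1=g_2=g$, then*
$$\mathbb E\big|\widehat T-\|g\|^2\big|\le C\big\{(\|g\|+h^s)(h^s+n^{-1/2})+n^{-1}h^{-q/2}\big\}.$$

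*Proof.* Failure of the design events contributes $O(n^{-2})$. Condition on designs for which they hold. Put $\widetilde g_k=g_k+b_k$ and $\widetilde T=\int\prod_k\widehat g_k\,f$.

The mean of $\widetilde T$ is $\int\prod_k\widetilde g_k\,f$, so its bias is $O(h^s)$. Its contributions from the $h^{-q}$ cubes are independent, and each has variance at most $Ch^{2q}/(nh^q)$. Thus $\operatorname{Var}(\widetilde T)\le C/n$. Averaging over the fifth subsample adds variance at most $C/n$. This proves the first bound.

For the second, expand
$$\widehat g_1\widehat g_2=\widetilde g_1\widetilde g_2+\widetilde g_1\zeta_2+\widetilde g_2\zeta_1+\zeta_1\zeta_2.$$
The integral of the first term against $f$ differs from $\|g\|^2$ by at most $C(\|g\|h^s+h^{2s})$. The other terms have mean zero. Independence across cubes and the Cauchy–Schwarz inequality within cubes give
$$\operatorname{Var}\int\widetilde g_1\zeta_2f\le C\|\widetilde g_1\|^2/n,\qquad \operatorname{Var}\int\zeta_1\zeta_2f\le Ch^{-q}/n^2,$$
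and the analogous bound for $\widetilde g_2\zeta_1$. The final averaging adds variance at most
$$\frac Cn\,\mathbb E\int\widehat g_1^2\widehat g_2^2f\le\frac Cn\big\{\|\widetilde g_1\|^2+\|\widetilde g_2\|^2+(nh^q)^{-2}\big\}.$$
Since $h^{-q}\le n$ and $\|\widetilde g_k\|\le\|g\|+Ch^s$, the second bound follows. ∎

**Proof of Theorem 5.** By Proposition 1,
$$\mathrm{NIE}-\tau=-\mathbb E\operatorname{Cov}\{a_{D_1}(X),r_{0D_0}(X)\mid X\}.$$
Also,
$$\operatorname{Var}\{a_{D_1}(X)\mid X\}=\sum_{i<i'}p_{1i}p_{1i'}(a_i-a_{i'})^2\le\tfrac14\sum_{i<i'}(a_i-a_{i'})^2,$$
and similarly for $r_{0D_0}$. The Cauchy–Schwarz inequality gives $|\mathrm{NIE}-\tau|\le AB/4$.

Now $\psi^\sharp$ is the point of $[\tau-AB/4,\tau+AB/4]$ nearest to zero. It therefore lies between $0$ and $\mathrm{NIE}$, which implies the sign criterion. If $Y_{zdm}$ does not depend on $d$, then $A=0$ and $\psi^\sharp=\mathrm{NIE}$.

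Take $h=1/\lceil n^{2/(4s+q)}\rceil$ and put $\rho=n^{-2s/(4s+q)}$. Since $s>q/4$, $nh^q$ grows as a positive power of $n$. Moreover,
$$h^s\asymp\rho,\qquad n^{-1/2}\le\rho,\qquad n^{-1}h^{-q/2}\asymp\rho^2.$$
Applying Lemma S4 term by term gives estimators with
$$\mathbb E|\widehat\tau-\tau|\le C\rho,\qquad\mathbb E|\widehat{A^2}-A^2|\le C(A\rho+\rho^2).$$
Put $\widehat A=\{(\widehat{A^2})_+\}^{1/2}$. When $A\ge\rho$, use $|\widehat A-A|\le|\widehat{A^2}-A^2|/A$. Otherwise use $|\widehat A-A|\le|\widehat{A^2}-A^2|^{1/2}$. In both cases $\mathbb E|\widehat A-A|\le C\rho$. The same argument applies to $B$.

These estimators are bounded, and $\psi^\sharp$ is Lipschitz in $(\tau,A,B)$ on bounded sets. Substitution gives the required estimator. ∎

## F. The classification (Theorem 1 and Corollary 1)

**Proof of Theorem 1.** Part (b) follows from Theorems 4 and 5. The differentiability claim in part (a) follows from Theorems 2 and 3.

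For the upper bound in (a), apply Lemma S3 with $h\asymp n^{-1/(2s+q)}$. Use a constant estimate if a design event fails, and project the fitted vector pointwise onto $\mathcal H$. Projection does not increase the error, so
$$\mathbb E\|\widehat\eta-\eta\|^2\le Cn^{-2s/(2s+q)}.$$
For $s\ge q/2$, Theorem 3 gives $\mathcal R_n\le Cn^{-1/2}$.

For the lower bound in (a), use the models of Step 1 in Section D with any fixed table in $\mathcal E$, and with $r_{1i}=3/4$ and $r_{0j}=1/4$ at all levels. Compare $a_i\equiv0$ with $a_i\equiv c_0n^{-1/2}$. Calibration forces the values $0$ and $c_0n^{-1/2}/2$. The chi-squared divergence between the two laws of the sample is at most $e^{4c_0^2}-1$. For small $c_0$, the testing argument in Step 3 gives $\mathcal R_n\ge cn^{-1/2}$. ∎

**Proof of Corollary 1.** A proper measure is nonpositive under $H_0$ and is at least $\delta$ under $H_1(\delta)$. Reject when its estimator exceeds $\delta/2$. By Markov's inequality and the upper bounds above, each error is at most $C\rho_n/\delta$.

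For the converse, use the preceding two-point construction when Condition H holds, and Steps 3 and 4 of Section D when it fails. In each case one hypothesis is supported on $H_0$, and the other lies in $H_1(\delta)$ with $\delta$ of order $c_0\rho_n$. Their total variation distance tends to zero with $c_0$, uniformly in $n$. Choosing $c_0$ so that this distance is below $1-2\alpha$ completes the proof. ∎
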